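# A square-root law for state clustering in prescriptive contagion analytics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-price methods for contagion systems evaluate plans on a clustered state space that is built once and reused for all dual prices. The available error guarantee grows exponentially with the number $T$ of decision epochs. This paper asks how many clustered states are actually needed. Without reinfection, the worst-case answer is $\exp(\Theta(\sqrt T))$. First, clustering infected compartments on a logarithmic scale approximates every plan with $\exp(O(\sqrt T))$ states, in a class of models that includes SIR and SEIR. Second, for an SIR model with binary lockdown decisions, no clustering does better, even in the leading constant. As $T\to\infty$ and then the tolerance tends to zero, the logarithm of the minimum number of states is asymptotic to $2\Lambda\sqrt{\gamma T\log R}$. Here $\gamma$ is the recovery rate, $R$ is a reproduction number, and $\Lambda=0.6627\ldots$ is the Laplace limit. Third, a single-region vaccine pricing problem can be approximated in time $2^{O(\sqrt T)}$, is NP-hard to approximate, and admits no $2^{o(\sqrt T)}$ approximation scheme under the Exponential Time Hypothesis.

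## 1. Introduction

Allocating vaccines or restrictions across regions combines discrete decisions with non-linear contagion dynamics. Jacquillat, Li, Ramé and Wang (2023) separate these two difficulties via branch-and-price. A master problem selects one plan per region, and a pricing problem generates plans via continuous-state dynamic programming. Because dual prices change at every iteration, their method clusters the reachable states once, independently of prices.

This clustering is very effective in their experiments, but its guarantee is much weaker. Their Proposition 4 uses Gronwall's inequality to bound the effect of each merger by a factor $\exp(O(T))$. It therefore certifies a fixed accuracy only with $\exp(O(T))$ states, a bound that exhaustive enumeration also meets.

This paper asks: *how many states must a price-independent clustering retain to evaluate every plan of a $T$-epoch epidemic?* Two features of contagion systems pull in opposite directions:

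1. *Depletion.* Without reinfection, the susceptible pool can be spent only once. This suggests that errors are amplified only during a bounded number of large waves, and that polynomially many states suffice.
2. *Resonance.* Interventions can split the pool into many small waves. An error in one wave changes the pool available to the next, so errors can compound.

The balance between them is a square root. A relative error in the susceptible pool affects log-prevalence throughout the horizon, with total weight $O(T)$. An error in log-prevalence affects the pool only when infections occur, with total weight $O(1)$. We show that the worst-case growth exponent is the geometric mean of these weights, and that it also governs state counts and running times.

### Contributions and outline.

Section 3 defines the model and the minimum size of an accurate clustered state space. We then establish three results.

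1. *A subexponential clustering algorithm* (Section 4). On a logarithmic scale, errors grow by at most $\exp(O(\sqrt{JT}))$, where $J$ bounds cumulative prevalence. Without reinfection $J=O(1)$, so $\exp(O(\sqrt T))$ states suffice for all prices and all branching constraints simultaneously.
2. *A matching lower bound with the exact constant* (Section 5). For a fixed, time-invariant SIR model with two decisions, we determine the leading term of the exponent, both for error growth and for the minimum number of states. The lower bound is unconditional and applies to every way of merging states.
3. *A matching computational bound* (Section 6). The exponent $\sqrt T$ is optimal among all pricing algorithms, under the Exponential Time Hypothesis (ETH). In particular, minimizing the infection peak of a single SIR population by discrete vaccinations is NP-hard to approximate within some constant factor.

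All proofs are in Appendix A.

## 2. Literature review

**State aggregation.** Discretized dynamic programs converge as the grid is refined (Bertsekas 1975). Recent finite-horizon analyses sharpen the dependence on the mesh but still propagate errors through Gronwall's inequality (de Frutos and Novo 2026). Horizon-free abstractions are available under incremental stability (Girard et al. 2010), which epidemics lack. Delimpaltadakis and Gleizer (2025) bound the size of abstractions of autonomous systems from below via rate-distortion theory. In epidemic control, Zhang and Suen (2024) design tailored discretizations.

The closest work is Jacquillat et al. (2023). We keep their forward pass, but change its coordinates and replace centroids by reachable states, as in the trimming technique of Ibarra and Kim (1975) and Woeginger (2000). To our knowledge, neither a subexponential upper bound nor a superpolynomial lower bound in the horizon was known for this problem.

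**Time-varying epidemics.** Resonance under seasonal forcing is well documented when susceptibles are replenished (Dushoff et al. 2004, Papst and Earn 2019). Without replenishment, Chikina and Pegden (2020) show that time-varying transmission breaks natural monotonicity properties. Some SIR control problems nonetheless have simple solutions, such as a single lockdown (Britton and Leskelä 2023). We quantify how much resonance a closed epidemic can sustain and derive the computational consequences.

**Techniques.** Our upper bound uses the metric of Thompson (1963), a standard tool for positive systems. The sharp constant comes from a planar system that switches between two shears. Such systems have been analyzed through worst-case trajectories (Balde and Boscain 2006), and Agrachev and Motta (2023) compute the maximal Lyapunov exponent of two-mode systems in $SL_2(\mathbb R)$. We claim no novelty for the rate in Lemma 1, which we prove directly. The new steps are to realize this rate with discrete epidemic decisions and to show that enough distinct states are reachable. The final counting step is the Myhill–Nerode argument from automata theory.

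## 3. State clustering in contagion systems: definition and formulation

### 3.1. Model formulation

Consider one population segment over $T$ epochs of unit length. A plan $x=(x_1,\dots,x_T)$ applies a decision $x_s$ from a finite set $\mathcal F_s$ during $[s-1,s)$. The state $M=(X,Y)$ starts from a given initial condition. The vector $Y\in\mathbb R^d_{>0}$ collects the compartments that drive transmission, and $X\in\mathbb R^m$ collects the others:
$$X'=VX+v+G(X)Y,\qquad Y'=A(X)Y. \tag{1}$$
The coefficients $V,v,G,A$ may depend on the current decision and, piecewise continuously, on time. A plan has cost
$$\mathrm{cost}(x)=\int_0^T g_t(M(t))\,dt+h(M(T))+\sum_{s=1}^T\Gamma_s(x_s).$$
The pricing problem minimizes $\mathrm{cost}(x)-\sum_s\lambda_s^\top x_s$ for given prices $\lambda$. We write $\|\cdot\|$ for the $\ell_1$ norm and its operator norm.

**Assumption 1.** *There are $L\ge1$ and $J\in[1,T]$ such that $g_t$ and $h$ are $L$-Lipschitz, $Y_k(0)\ge e^{-LT}$ for all $k$, and every plan satisfies*
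$$\|X(t)\|\le L,\qquad \|Y(t)\|\le 1,\qquad \int_0^T\|Y(t)\|\,dt\le J.$$
*Moreover, for any values $X,\tilde X$ that trajectories take at the same time under the same current decision:*

1. *$V$ has non-negative off-diagonal entries and non-positive column sums;*
2. *$\|G(X)\|\le L$ and $\|G(X)-G(\tilde X)\|\le L\|X-\tilde X\|$;*
3. *$|A_{kk}(X)|\le L$ and $|A_{kk}(X)-A_{kk}(\tilde X)|\le L\|X-\tilde X\|$;*
4. *$A_{kj}(\tilde X)\ge e^{-L\|X-\tilde X\|}A_{kj}(X)\ge0$ for $j\neq k$.*

We treat $L$, $m$ and $d$ as constants.

### 3.2. Applications

*SIR and SEIR.* The SIR model has $X=S$ and $Y=I$. With recovery rate $\gamma$, the inequality $(S+I)'\le-\gamma I$ gives $J=O(1)$. The SEIR model has $Y=(E,I)$, and $J=O(1)$ for the same reason. Condition 4 holds if $S$ is bounded away from zero, which is automatic with bounded rates and no vaccination.

*Vaccine allocation.* The DELPHI-V equations in Appendix A.1 of Jacquillat et al. (2023) take the form (1) with $Y=(E,I)$. They satisfy Assumption 1 with $J=O(1)$ under three provisos: rates are bounded, $E(0),I(0)>0$, and the effective susceptible pool (their $S-\beta\bar x$) stays bounded away from zero under every plan.

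*Waning immunity.* If immunity wanes at rate $\varrho$, the return flow is part of $V$, and $J=O(1+\varrho T)$.

### 3.3. Clustered state spaces

A *clustered state space* is a layered graph with node sets $\mathcal N_0,\dots,\mathcal N_T$, where $|\mathcal N_0|=1$. Each node of $\mathcal N_{s-1}$ has one arc into $\mathcal N_s$ for each decision in $\mathcal F_s$, and each arc has a cost. Every plan thus defines a path.

The graph is *$\varepsilon$-accurate* if the cost of this path is within $\varepsilon$ of $\mathrm{cost}(x)$ for every plan $x$. Its *width* is $\max_s|\mathcal N_s|$. Let $W(T,\varepsilon)$ be the minimum width of an $\varepsilon$-accurate graph. The definition places no geometric restriction on which states are merged.

An $\varepsilon$-accurate graph gives the pricing value within $\varepsilon$ for all prices and all branching restrictions, via a shortest path. Conversely, this guarantee requires $\varepsilon$-accuracy, because branching restrictions can single out any plan. With binary decisions, large prices can do so as well.

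## 4. The method: logarithmic state clustering

We measure errors in $X$ in absolute terms and errors in $Y$ in relative terms:
$$\rho(M,\tilde M)=\|X-\tilde X\|+\max_k|\log Y_k-\log\tilde Y_k|.$$
The *amplification factor* $K_T$ is the smallest constant such that
$$\rho(M(t),\tilde M(t))\le K_T\,\rho(M(s),\tilde M(s))\qquad\text{for all } t\in[s,T],$$
whenever two plans agree after an integer time $s$.

**Algorithm 1.** Partition the coordinates $(X,\log Y)$ into cubes of side $\delta$. Let $\mathcal N_0$ contain the initial state. For $s=1,\dots,T$, and for each state in $\mathcal N_{s-1}$ and each decision in $\mathcal F_s$:

1. Integrate (1) over the epoch, to obtain the successor state and the cost incurred.
2. If $\mathcal N_s$ has no state in the successor's cube, add the successor to $\mathcal N_s$.
3. Create an arc with that cost to the state of $\mathcal N_s$ in this cube. If $s=T$, add the terminal cost of that state to the arc.

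**Proposition 1.** *Under Assumption 1, Algorithm 1 with $\delta=\varepsilon/(2L(m+1)T(T+1)K)$ is $\varepsilon$-accurate for any $K\ge K_T$ and $\varepsilon\in(0,1]$. Its width is $O((T^3K/\varepsilon)^{m+d})$.*

It remains to bound $K_T$. With several infected compartments, the dynamics in logarithmic coordinates involve ratios such as $I/E$, which need not be bounded. The proof shows that the terms containing these ratios nevertheless integrate to $O(T)$.

**Theorem 1.** *Under Assumption 1,*
$$K_T\le\sqrt T\,\exp\!\big((3L+4dL^2)\sqrt{JT}\big).$$
*Hence Algorithm 1 is $\varepsilon$-accurate with width $\varepsilon^{-(m+d)}\exp(O(\sqrt{JT}))$.*

The exponent is $O(\sqrt T)$ without reinfection and $O(\sqrt T+\sqrt\varrho\,T)$ with waning immunity. It reaches the Gronwall order only when cumulative prevalence is proportional to the horizon.

The guarantee transfers to resource allocation across $n$ segments. Replacing each segment by its graph leaves the coupling constraints unchanged and perturbs the cost of every solution by at most $n\varepsilon$. An optimal solution of the perturbed problem is thus feasible and within $2n\varepsilon$ of the true optimum.

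## 5. The exact exponent for lockdown decisions

Consider the *lockdown model*
$$S'=-\beta SI,\qquad I'=\beta SI-\gamma I,\qquad \mathrm{cost}(x)=S^0-S(T). \tag{2}$$
Each epoch is either *closed* ($\beta=\beta_0\ge0$) or *open* ($\beta=\beta_1>\beta_0$). The parameters and the initial state $S^0,I^0>0$, with $S^0+I^0\le1$, do not depend on $T$. Let $S_\infty$ be the limit of $S$ under permanent closure. We assume that closing suppresses the epidemic and that reopening revives it:
$$\beta_0S^0<\gamma,\qquad R:=\beta_1S_\infty/\gamma>1.$$
Let $\theta=1.1996\ldots$ be the positive solution of $\theta=\coth\theta$, and define
$$\Lambda=\frac1{\sinh\theta}=\frac{\theta}{\cosh\theta}=0.6627\ldots,\qquad \Phi=\Lambda\sqrt{\gamma\log R}.$$
The constant $\Lambda$ is the Laplace limit, known from Kepler's equation.

**Theorem 2.** *In the lockdown model, as $T\to\infty$:*

*(a) $K_T=\exp((\Phi+o(1))\sqrt T)$.*

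*(b) Algorithm 1 attains $W(T,\varepsilon)\le\varepsilon^{-2}\exp((2\Phi+o(1))\sqrt T)$, uniformly in $\varepsilon\in(0,1]$.*

*(c) For every $\Phi'<\Phi$ there is $\varepsilon>0$ such that $W(T,\varepsilon)\ge\exp(2\Phi'\sqrt T)$ for all large $T$.*

Thus $W(T,\varepsilon)=\exp(\Theta(\sqrt T))$ for every sufficiently small fixed $\varepsilon$. As $\varepsilon\to0$, no clustering rule improves on the leading constant of Algorithm 1.

The extremal plans divide the epidemic into $\Theta(\sqrt T)$ waves. Each infects a fraction $\Theta(1/\sqrt T)$ of the population and is followed by a lull of $\Theta(\sqrt T)$ epochs. Each such cycle reverses the sign of a small error and multiplies it by about $e^{2\theta}\approx11$. The factor 2 in (c) requires a separate argument: reordering decisions at low prevalence fills a two-dimensional region of states at exponentially fine resolution.

The logarithmic scale is essential to the square-root estimate. In the original coordinates, the exponential factor from Gronwall's inequality has the right order.

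**Proposition 2.** *In the lockdown model, there is $c>0$ such that, for all large $T$, two plans reach states within $\ell_\infty$-distance $e^{-cT}$ at some epoch, agree afterward, and have costs differing by at least $c$.*

## 6. The complexity of pricing

Theorem 2 leaves room for a faster algorithm that sees the prices first, or that avoids dynamic programming. We rule this out with a vaccine pricing problem under exogenous transmission.

An instance consists of $T\ge2$ and rational data: transmission rates $\beta^{(s)}\in[0,4]$, shipment sizes $v_s\ge0$ with $\sum_sv_s\le10^{-3}$, and a capacity $\bar I$. The decision $x_s\in\{0,v_s\}$ accepts or declines a shipment. During epoch $s$,
$$S'=-\beta^{(s)}SI-x_s,\qquad I'=\beta^{(s)}SI-I,\qquad S(0)=\tfrac12,\quad I(0)=T^{-2}. \tag{3}$$
The cost is the overflow $\int_0^T(I-\bar I)_+\,dt$.

**Theorem 3.** *(a) For any rational prices, an $\varepsilon$-optimal plan for (3) can be computed in time $2^{O(\sqrt T)}\,\mathrm{poly}(1/\varepsilon,\text{input length})$.*

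*(b) For an absolute constant $c>0$, it is NP-hard to distinguish between the following cases:*

- *some plan keeps $I\le\bar I$ at all times;*
- *every plan has peak at least $(1+c)\bar I$ and overflow at least $1/T$.*

*Under ETH, they cannot be distinguished in time $2^{o(\sqrt T)}\,\mathrm{poly}(\text{input length})$. Hence the order of the exponent in (a) is optimal.*

The hardness holds with one population, no budget and zero prices. It comes from the dynamics: vaccinating slightly too much, or slightly too little, enlarges some later wave.

## 7. Conclusion

For contagion systems without reinfection, worst-case error growth, the minimum number of clustered states, and (under ETH) the time needed for approximate pricing all have exponents of order $\sqrt T$. The upper bounds require only small changes to forward clustering: use logarithms of the infected compartments, and keep reachable representatives.

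These are asymptotic statements about ODE models, and we report no experiments. The lower bounds use prevalence as low as $\exp(-\Theta(\sqrt T))$, and Theorem 3 uses shipment sizes with $\Theta(\sqrt T)$ bits. They do not imply that calibrated twelve-week instances are difficult. Two questions remain open: the exact constant for SEIR, and the complexity of pricing with a fixed pallet size and a final-size objective.

## Appendix A. Technical details

### A.1. Proof of Proposition 1

By induction, every retained state is the exact state of some partial plan. Two states in the same cube satisfy $\rho\le(m+1)\delta$. Moreover,
$$\|Y-\tilde Y\|\le(\|Y\|+\|\tilde Y\|)\max_k|\log Y_k-\log \tilde Y_k|, \tag{4}$$
so $\|M-\tilde M\|\le2\rho(M,\tilde M)$.

Fix a plan $x$ with path $N_0,\dots,N_T$. Let $N_s^-$ be the exact successor of $N_{s-1}$ under $x_s$. Let $\Psi_s(N)$ be the exact cost of following $x_{s+1},\dots,x_T$ from state $N$ at time $s$, including the terminal cost. By telescoping, the path cost minus $\mathrm{cost}(x)$ equals
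$$\sum_{s=1}^T\big(\Psi_s(N_s)-\Psi_s(N_s^-)\big).$$
The states $N_s$ and $N_s^-$ are reachable and share a cube. Each term is therefore at most $2L(T+1)K_T(m+1)\delta\le\varepsilon/T$ in absolute value.

Finally, $(\log Y_k)'\ge-L$, so $\log Y_k\in[-2LT,0]$. The number of cubes is at most $(2+2L/\delta)^m(2+2LT/\delta)^d$. ∎

### A.2. Proof of Theorem 1

Consider two plans that agree after time $s$. For $t\ge s$, let $u=\|X-\tilde X\|$ and $w=\max_k|\log(Y_k/\tilde Y_k)|$. These functions are absolutely continuous, and the inequalities below hold almost everywhere.

By condition 1, the term $V(X-\tilde X)$ does not increase the $\ell_1$ norm. Condition 2 and (4) then give
$$u'\le b\,(u+w),\qquad b:=L(\|Y\|+\|\tilde Y\|),\qquad\int_0^Tb\le2LJ.$$

Define $f_k=\sum_{j\ne k}A_{kj}(X)Y_j/Y_k\ge0$, and define $\tilde f_k$ likewise. Since $f_k=(\log Y_k)'-A_{kk}(X)$,
$$\int_0^Tf_k\le\log\frac1{Y_k(0)}+LT\le2LT.$$

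Let $k$ attain the maximum in $w$. By symmetry, suppose that $Y_k/\tilde Y_k=e^w$. Then $\tilde Y_j/\tilde Y_k\ge Y_j/Y_k$ for all $j$. Conditions 3 and 4 yield
$$\Big(\log\frac{Y_k}{\tilde Y_k}\Big)'\le Lu+\sum_{j\ne k}\big(A_{kj}(X)-A_{kj}(\tilde X)\big)\frac{Y_j}{Y_k}\le Lu+(1-e^{-Lu})f_k\le L(1+f_k)\,u.$$
Therefore
$$w'\le a\,u,\qquad a:=L\Big(1+\sum_k(f_k+\tilde f_k)\Big),\qquad\int_0^Ta\le(L+4dL^2)T.$$

For $\kappa=\sqrt{T/J}\ge1$, the two differential inequalities imply
$$(\kappa u+w)'\le(\kappa b+a/\kappa)(\kappa u+w).$$
The coefficient integrates to at most $(3L+4dL^2)\sqrt{JT}$. Since $\rho\le\kappa u+w\le\sqrt T\rho$, the bound on $K_T$ follows. Proposition 1 gives the width. ∎

### A.3. Proof of Theorem 2: upper bounds

In model (2), $\int I\le1/\gamma$, and over any interval $[t_1,t_2]$,
$$\int\beta I=\log\frac{S(t_1)}{S(t_2)},\qquad\int\beta S=\gamma(t_2-t_1)+\log\frac{I(t_2)}{I(t_1)}. \tag{5}$$
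In particular, $S\ge S^0e^{-\beta_1/\gamma}$.

Consider a *reference* trajectory $(S,I)$ and a *companion* $(\tilde S,\tilde I)$ under the same transmission schedule. From now on, $u=\log(\tilde S/S)$ and $w=\log(\tilde I/I)$ are signed. The distance $\rho$ is within a constant factor of $\max(|u|,|w|)$. We have exactly
$$w'=au,\qquad u'=-bw,$$
where $a$ is $\beta$ times the logarithmic mean of $S,\tilde S$, and $b$ is $\beta$ times that of $I,\tilde I$. The logarithmic mean $(\tilde S-S)/\log(\tilde S/S)$ lies between the minimum and the arithmetic mean of its arguments.

Set $\kappa=\sqrt{\gamma T/\log R}$ and $z=(y,p)=(w,\kappa u)$. Write $|z|=\max(|y|,|p|)$, and take $T$ large enough that $\kappa\ge1$. Then
$$y'=(a/\kappa)\,p,\qquad p'=-\kappa b\,y. \tag{6}$$

**Lemma 1.** *If $y'=\alpha_1p$ and $p'=-\alpha_2y$ with integrable $\alpha_1,\alpha_2\ge0$, then for an absolute constant $C$,*
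$$|z(t_2)|\le C\,|z(t_1)|\exp\Big(\frac\Lambda2\int_{t_1}^{t_2}(\alpha_1+\alpha_2)\Big).$$

*Proof.* Let $\mu=\Lambda/2$. The roots of $\mu q^2+q-\mu$ are $-e^\theta$ and $e^{-\theta}$. For $z\ne0$, define
$$\mathcal V(z)=\begin{cases}|y|\,e^{-\mu p/y}&\text{if }y\neq0\text{ and }-e^\theta\le p/y\le e^{-\theta},\\|p|\,e^{\mu y/p}&\text{otherwise.}\end{cases}$$
The two formulas agree on the boundary lines because $2\mu\cosh\theta=\theta$. Their derivatives agree there because $p/y$ is a root of the quadratic. So $\mathcal V$ is positive, continuously differentiable and homogeneous of degree one. It is therefore comparable to $|z|$.

In the first region, with $q=p/y$,
$$(\log\mathcal V)'=\alpha_1(q+\mu q^2)+\mu\alpha_2\le\mu(\alpha_1+\alpha_2).$$
In the second, with $q=y/p\in[-e^{-\theta},e^\theta]$,
$$(\log\mathcal V)'=\mu\alpha_1+\alpha_2(\mu q^2-q)\le\mu(\alpha_1+\alpha_2).$$
Integrating proves the lemma. ∎

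Let $\tau=T^{1/4}$. We claim that, under any plan, $\int\beta I\le\log R+o(1)$ outside $[0,\tau]$ and one further window of length $\tau$.

Let $\psi(S)=\log S-\beta_0S/\gamma$. The quantity $\psi(S)-\beta_0I/\gamma$ has derivative $-(\beta-\beta_0)I\le0$. It is constant under permanent closure, so its initial value is $\psi(S_\infty)$. Some $t\le\tau$ has $I(t)\le1/(\gamma\tau)$. Since $\psi'\ge1/S^0-\beta_0/\gamma>0$ on $(0,S^0]$, we obtain $S(\tau)\le S(t)\le S_\infty+O(1/\tau)$.

Let $t^*$ be the first time at which $\beta_1S\le\gamma(1-T^{-1/8})$, or $T$ if there is none. If $t^*>\tau$, then (5) gives $\int_\tau^{t^*}\beta I\le\log R+o(1)$. After $t^*+\tau$ we have $I\le\exp(-\gamma T^{1/8})$, so the remaining integral is $o(1)$. This proves the claim, with the window $[t^*,t^*+\tau]$.

Now take two plans that agree after time $s$, and remove their three windows from $[s,T]$. On these windows $a,b\le\beta_1$, so $\max(|u|,|w|)$ grows by at most $e^{3\beta_1\tau}$ in total. The rest consists of at most three intervals. Over their union, (5) and the claim give
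$$\int a\le\gamma T+O(1),\qquad\int b\le\log R+o(1).$$
Apply Lemma 1 to (6) on each interval, losing a factor $O(\kappa)$ each time to change norms. We obtain
$$K_T\le O(\kappa^3)\,e^{3\beta_1\tau}\exp\Big((1+o(1))\frac\Lambda2\Big(\frac{\gamma T}\kappa+\kappa\log R\Big)\Big)=\exp\big((\Phi+o(1))\sqrt T\big).$$
Proposition 1 with $m=d=1$ gives part (b). ∎

### A.4. Proof of Theorem 2: lower bounds

Fix $\eta\in(0,1/5)$. Constants $c,C>0$ may depend on the model and on $\eta$, and $T$ is sufficiently large. All asymptotic estimates are uniform over the trajectories considered.

We repeatedly use the following consequence of (6). While $|z|\le1$, we have $a\le e\beta S$ and $b\le e\beta I$. By Gronwall's inequality, on any interval starting at $t_0$,
$$\int\Big(\frac{\beta S}\kappa+\kappa\beta I\Big)\le B,\quad 0<|z(t_0)|<e^{-eB}\quad\Longrightarrow\quad e^{-eB}\le\frac{|z(t)|}{|z(t_0)|}\le e^{eB}. \tag{7}$$

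**Step 1: holding prevalence at a level.**

Call a state *safe* if $(\gamma/\beta_1)R^\eta\le S\le S^0$. At safe states, $\log I$ rises during open epochs and falls during closed ones, at a speed in $[c,C]$.

A sequence of epochs starting from prevalence $I_{\rm in}$ is a *hold at level $\ell$* if:

- $\min(\ell,I_{\rm in})/C\le I\le C\max(\ell,I_{\rm in})$ throughout; and
- $I$ stays in the band $[\ell/C,C\ell]$ after the first $C(1+|\log(I_{\rm in}/\ell)|)$ epochs.

The *threshold rule* opens an epoch if and only if $I\le\ell$ at its start. While the state is safe, it moves $\log I$ toward $\log\ell$ at speed at least $c$ and overshoots by at most $C$. It therefore produces a hold. Within the band, runs of equal decisions have bounded length. Step 2 uses only the two defining properties of a hold, so it also applies to schedules with values in $[\beta_0,\beta_1]$.

**Step 2: amplifying a small difference.**

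Let $\chi=2\cosh\theta=3.62\ldots$. Define two types of *phases* in terms of the reference trajectory:

- a *lull* is a hold at level $T^{-2}$ that ends when its integral $\int\beta S$ is $(1+o(1))\chi\kappa$;
- a *wave* is a hold at level $T^{-3/4}$ that ends when its integral $\int\beta I$ is $(1+o(1))\chi/\kappa$.

A single epoch contributes a vanishing fraction of either target, so phases can end at integer times. An *amplifier* starts from $S=S_\infty+o(1)$, $S\le S^0$ and $I=\Theta(T^{-2})$. It alternates the two types, beginning with either, for
$$k_T=\big\lfloor2(1-3\eta)\sqrt{\gamma T\log R}\,/\chi\big\rfloor$$
phases.

As long as the state is safe, (5) gives the following estimates:

- A lull lasts $(1+o(1))\chi\kappa/\gamma$ epochs and has $\int\beta I=O(T^{-3/4}\log T)=o(1/\kappa)$.
- A wave lasts $\Theta(T^{1/4})$ epochs, because $\beta I=\Theta(T^{-3/4})\,\beta S$ within its band. It has $\int\beta S=o(\kappa)$.

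Summing over phases, $\log S$ falls by at most $(1-3\eta+o(1))\log R$. Hence
$$S\ge(\gamma/\beta_1)R^{3\eta}-o(1), \tag{8}$$
so the state never leaves the safe set. The amplifier lasts $(1-3\eta+o(1))T$ epochs.

The *driving coordinate* is $p$ for a lull and $y$ for a wave. We say that $z$ is *aligned* with a phase if, at its start, the driving coordinate has absolute value $|z|$.

**Lemma 2.** *There is a constant $\omega_0>0$ with the following property. Suppose that a companion starts aligned with the first phase of an amplifier, with*
$$\exp\big(-(1-4\eta)\Phi\sqrt T\big)\le|z|\le\omega_0.$$
*Then there is a wave throughout which $y\ge\omega_0/2$, and at the end of which $|p|\ge\omega_0$ and $|z|\le1$.*

*Proof.* Consider a phase that starts aligned with $|z|\le\omega$, where $\omega<1/5$ is a small constant. By (7) with $B=4$, $|z|$ stays within a constant factor of its initial value. Thus $a=(1+O(\omega))\beta S$ and $b=(1+O(\omega))\beta I$.

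By (6) and the estimates above, the driving coordinate changes by a factor $1+o(1)$ throughout the phase. The phase acts as
$$\text{lull: }(y,p)\mapsto(y+\chi p,\;p),\qquad\text{wave: }(y,p)\mapsto(y,\;p-\chi y),$$
up to an error of at most $\xi|z|$ in each coordinate, where $\xi=O(\omega)+o(1)$. Choose $\omega$ so that $\xi\le0.1$ and $e^\theta-3\xi\ge e^{(1-\eta)\theta}$.

Let $U_1\ge U_2$ be the absolute values of the driving and non-driving coordinates at the start of the phase. Let $U_1^+,U_2^+$ be the corresponding values for the next phase, in which the coordinates exchange roles. Then
$$\chi U_1-U_2-\xi U_1\le U_1^+\le5U_1,\qquad U_2^+\le(1+\xi)U_1.$$
In particular $U_1^+\ge2.5U_1\ge U_2^+$, so the next phase is aligned. Since $\chi=e^\theta+e^{-\theta}$ and $U_1-e^{-\theta}U_2\ge\frac23U_1$,
$$U_1^+-e^{-\theta}U_2^+\ge e^\theta(U_1-e^{-\theta}U_2)-2\xi U_1\ge e^{(1-\eta)\theta}(U_1-e^{-\theta}U_2).$$
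Moreover, a lull gives $y$ the sign of $p$, and a wave gives $p$ the sign of $-y$. So $y$ has opposite signs at the starts of consecutive waves.

Set $\omega_0=\omega/5^4$. If each of the first $j$ phases starts with $|z|\le\omega$, they multiply $|z|$ by at least $\frac23e^{(1-\eta)\theta j}$. Since $2\theta/\chi=\Lambda$,
$$(1-\eta)\theta(k_T-4)=(1-4\eta+3\eta^2)\Phi\sqrt T-O(1).$$
Hence $|z|$ first reaches $\omega_0$ at a phase boundary after at most $k_T-4$ phases, and is then at most $5\omega_0$. The next four phases start aligned, with $\omega_0\le|z|\le\omega$. Two of them are waves, and one of these starts with $y\ge\omega_0$. That wave has the required properties. ∎

**Step 3: reaching many different states.**

Let $N=(1-5\eta)\Phi\sqrt T$.

**Lemma 3.** *At some common epoch $O(\sqrt T)$, there are at least $e^{2N}/(4T^4)$ reachable states with $S=S_\infty+o(1)$ and $I=\Theta(e^{-N})$, any two of which satisfy $e^{-N}\le|z|\le O(T^{-3/2})$.*

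*Proof.* Close until $I\le\ell_0:=T^{-2}$. This takes $O(\log T)$ epochs and leads to a state $M^*$ with $S=S_\infty+O(\ell_0)$ and $I=\Theta(\ell_0)$.

We will choose constants $D\ge1$ and $P\in\mathbb N$. Until then, implicit constants are independent of $D$ and $P$, except in the notation $O_P$. Starting from $M^*$, the *base plan* consists of stages $j=1,\dots,j^*$ of $P$ epochs each. Stage $j$ applies the threshold rule at level $\ell_j=2^{-j}\ell_0$. Here $j^*=O(\sqrt T)$ is the first index with $DP\ell_{j^*}\le e^{-N}$.

For $P$ large, each stage ends in its band, so $I=\Theta(\ell_j)$ throughout stage $j$. The total depletion is $O_P(\ell_0)$, so all states are safe. Every $C$ consecutive epochs of a stage contain both patterns open–closed and closed–open.

Let $\mathcal Q$ be the square of radius $\ell_0$ around $M^*$ in the coordinates $(\log S,\log I)$. A *target* is a trajectory that starts in $\mathcal Q$ and follows the base plan. It need not be reachable. By (7) with $B=O_P(1)$, every target stays within $|z|=O_P(T^{-3/2})$ of the base trajectory. Its prevalence in stage $j$ is therefore also $\Theta(\ell_j)$.

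We claim that, for each target, some plan from $M^*$ has offsets from that target satisfying
$$|u|\le D\ell_j,\qquad|w|\le DP\ell_j \tag{9}$$
at the end of every stage $j$. This holds for $j=0$. For the inductive step, write $\ell=\ell_j$ and reset time so that the stage is $[0,P]$. The initial offsets satisfy $|u|\le2D\ell$ and $|w|\le2DP\ell$.

*First-order expansion.* Let $(S_*,I_*)$ be the target's state at time $0$. For any schedule $\beta$, define
$$E(t)=\exp\int_0^t(\beta S_*-\gamma),\qquad H(t)=S_*\int_t^P\beta.$$
A trajectory with initial offsets $(u,w)$ has prevalence $I_*E(t)(1+O_P(\ell))$. Substitute this into the equation for $\log\tilde S$, and the result into the equation for $\log\tilde I$. Exchanging the order of integration gives
$$\begin{aligned}\log\tilde S(P)&=\log S_*+u-I_*\int_0^P\beta E+O_P(\ell^2),\\ \log\tilde I(P)&=\log I_*+w-\gamma P+H(0)(1+u)-I_*\int_0^P\beta EH+O_P(\ell^2).\end{aligned}\tag{10}$$
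For the base plan, $E=\Theta(1)$. Hence $H(t)=\gamma(P-t)+\log(E(P)/E(t))=\gamma(P-t)+O(1)$.

*Effect of a swap.* A *swap* exchanges two adjacent unequal decisions of the base plan, on an interval $[t,t+2]$. It leaves $E$ and $H$ unchanged outside $(t,t+2)$, so disjoint swaps act additively on the integrals in (10).

Let $r_i=\beta_iS_*-\gamma$ and $\varphi_i=\int_0^1e^{r_i\sigma}d\sigma$. The value of $\int_t^{t+2}\beta E$ for open–closed exceeds that for closed–open by
$$E(t)\big[\beta_1\varphi_1(1-e^{r_0})+\beta_0\varphi_0(e^{r_1}-1)\big]=E(t)\,\varphi_0\varphi_1\,\gamma(\beta_1-\beta_0).$$
Thus a swap contributes an amount $\Delta$ to $\log\tilde S(P)$, with $c_1\ell\le|\Delta|\le C_1\ell$. Both signs are available in every block of $C$ epochs.

Subtract the expansion (10) of the target. After $k$ disjoint swaps at times $t_1,\dots,t_k$, the final offsets are
$$u^+=u+\sum_i\Delta_i+O_P(\ell^2),$$
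$$w^+=w+\gamma Pu+\gamma\sum_i(P-t_i)\Delta_i+O\big((D+k)\ell\big)+O_P(\ell^2).$$

*Choice of swaps.* The quantity $w/(\gamma P)+u$ is $O(D\ell)$. Add swaps of the opposite sign, one per block from the start of the stage, until
$$\Big|\frac w{\gamma P}+u+\sum_{\rm early}\Delta_i\Big|\le C_1\ell.$$
This uses $O(D)$ swaps within the first $O(D)$ epochs.

Now $u+\sum_{\rm early}\Delta_i=O(D\ell)$. In the same way, choose $O(D)$ swaps within the last $O(D)$ epochs so that $|u+\sum_{\rm all}\Delta_i|\le C_1\ell$. The two groups are disjoint when $P$ is large. We obtain
$$|u^+|\le C_1\ell+O_P(\ell^2),\qquad|w^+|\le\gamma C_1P\ell+O(D^2\ell)+O_P(\ell^2).$$
Take $D=(1+\gamma)C_1+1$, then $P$ large relative to $D^2$, and then $T$ large. This proves (9).

*Counting.* In the coordinates $(\log S,\log I)$, the vector field $(-\beta I,\ \beta S-\gamma)$ has zero divergence. The targets' endpoints therefore form a set of the same area as $\mathcal Q$, namely $4T^{-4}$. By (9), each endpoint lies within $e^{-N}$, in the maximum norm, of a state reached by one of the plans just constructed.

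Take a maximal $e^{-N}$-separated subset of these reachable states. Squares of radius $2e^{-N}$ around its elements cover all endpoints, so it has at least $4T^{-4}/(16e^{-2N})$ elements. The remaining properties follow from (9) and the proximity of the targets to the base trajectory. ∎

**Step 4: separating any two of these states.**

Take two states from Lemma 3, and make one the reference. We construct a common continuation in four parts.

*Ramp.* Apply the threshold rule at level $T^{-2}$ until the reference enters the band. This takes $O(\sqrt T)$ epochs. By (7), $|z|$ changes by at most a constant factor, so it lies in the range required by Lemma 2.

*Amplify.* Start an amplifier with a phase with which $z$ is aligned. Stop at the end of the wave given by Lemma 2. Then $\omega_0/\kappa\le|u|\le1/\kappa$ and $|w|\le1$. Both trajectories satisfy (8).

*Wait.* For $\lceil T^{3/4}\rceil$ epochs, apply the threshold rule at level $T^{-2}$ to $\max(I,\tilde I)$. This maximum obeys the same speed bounds as in Step 1, so it enters the band after $O(\log T)$ epochs. Both trajectories have $\int\beta I=O(T^{-3/4}\log T)=o(1/\kappa)$. Hence (8) persists, $u$ keeps its sign, and $|u|\ge\omega_0/(2\kappa)$. A constant fraction of the epochs is open, so $\int a\ge cT^{3/4}$. At the end, $|w|\ge cT^{1/4}$ and the larger prevalence is $\Theta(T^{-2})$.

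*Release.* Open for $\lceil T^{1/8}\rceil$ epochs, and then close until time $T$. The trajectory with the larger prevalence must leave the safe set, since otherwise its prevalence would reach $cT^{-2}\exp(cT^{1/8})>1$. It ends with $S(T)\le(\gamma/\beta_1)R^\eta$. The other has prevalence at most $\exp(-cT^{1/4}+CT^{1/8})$ for the rest of the horizon, so it still satisfies (8) at time $T$.

The construction fits within the horizon, because everything before the final closure takes at most $(1-3\eta+o(1))T$ epochs. The two costs differ by at least
$$c_\eta:=(\gamma/\beta_1)(R^{2\eta}-R^\eta)>0.$$

**Step 5: conclusion.**

Choose one partial plan for each state in Lemma 3. Suppose that two of them reach the same node of an $\varepsilon$-accurate graph. The difference between their path costs is then the same for all common continuations. Their true costs differ by $o(1)$ under permanent closure, and by at least $c_\eta$ under the continuation of Step 4. Hence $c_\eta-o(1)\le4\varepsilon$.

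For $\varepsilon=c_\eta/5$ this is impossible, so $W(T,\varepsilon)\ge e^{2N}/(4T^4)$. Since $\eta$ is arbitrary, part (c) follows.

Finally, the states of Lemma 3 lie in a unit square in logarithmic coordinates. By the pigeonhole principle, two of them are within $O(T^2e^{-N})$ of each other. Step 4 drives them to distance at least $c_\eta$. Thus $K_T\ge ce^N/T^2$, which completes part (a). ∎

### A.5. Proof of Proposition 2

Fix $\eta=1/8$, and let $t_0=\lfloor\alpha T\rfloor$ for a small constant $\alpha>0$. The first plan closes until $t_0$. The second does the same, except that it opens the last $\lceil T^{1/4}\rceil$ of these epochs. At time $t_0$, both states are within $e^{-\Omega(T)}$ of $(S_\infty,0)$, and $|w|\ge cT^{1/4}$.

Both plans then open until the larger prevalence exceeds $T^{-2}$. This takes $O(\alpha T)\le T/2$ epochs. Prevalence grows geometrically, so both trajectories have $S=S_\infty+O(T^{-2})$ throughout. Thus $u=O(T^{-2})$, and $w$ changes by $O(1/T)$. The release part of Step 4 now separates the costs by at least $c_\eta$. ∎

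### A.6. Proof of Theorem 3

**Numerical integration.** While $S\ge0$, we have $S+I\le1$ and $\int I\le1$. Hence $S\ge e^{-4}/2-10^{-3}>0$, and these bounds hold for all time. Also $I\ge T^{-2}e^{-T}$.

The vector field in (3) is quadratic with bounded coefficients. Its Taylor series therefore converge geometrically over steps of a fixed length, and rounding errors grow by at most $e^{O(T)}$. Consequently $S$ and $\log I$ can be computed along any plan in time polynomial in the input length and the number of bits requested.

**Part (a).** Assumption 1 holds with $m=d=J=1$ and an absolute constant $L$. Run Algorithm 1 with the bound of Theorem 1 and tolerance $\varepsilon/10$. Represent each node by a partial plan that reaches it. Assign cubes using coordinates computed to within $\delta$, which at most triples the error in Proposition 1. Compute arc costs to within $\varepsilon/(10T)$ by Riemann sums. The resulting graph is $\varepsilon/2$-accurate and has size $2^{O(\sqrt T)}/\varepsilon^2$. A shortest path gives the required plan.

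**Part (b).** We reduce from Subset Sum, with non-negative integers $a_1,\dots,a_\nu$ and target $a^*\le\sum_ia_i\le2^\nu$. The textbook reduction from 3-SAT produces a linear number of integers of linear length. After padding with zeros, it gives such an instance with $\nu$ linear in the number of variables and clauses. By Impagliazzo et al. (2001), ETH excludes algorithms for 3-SAT that are subexponential in this number. So this version of Subset Sum is NP-hard and, under ETH, has no $2^{o(\nu)}$ algorithm. We may assume that $\nu$ is large.

*Input epochs.* Let $T=Q\nu^2$, where $Q$ is a large integer constant. For $s\le\nu$, set $\beta^{(s)}=0$ and $v_s=a_s2^{-\nu}/T$. For $s>\nu$, set $v_s=0$. A plan that selects a subset with sum $\sigma$ reaches
$$S(\nu)=\tfrac12-\sigma2^{-\nu}/T,\qquad I(\nu)=T^{-2}e^{-\nu}.$$
The reference trajectory starts at time $\nu$ from this state with $\sigma=a^*$, whether or not it is reachable. A plan with $\sigma=a^*$ coincides with the reference from then on. Every other plan is a companion with
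$$w(\nu)=0,\qquad2^{1-\nu}/T\le|u(\nu)|\le4/T.$$

*Transmission schedule.* We use Steps 1 and 2 of Appendix A.4 with $\beta_0=0$, $\beta_1=4$, $\gamma=1$, $S^0=S_\infty=1/2$, $R=2$ and $\eta=1/8$. Those steps do not involve $I^0$.

To hold the reference at level $\ell$, choose a rational $\beta^{(s)}\in[0,4]$ within $1/T$ of the projection of $(1+\log(\ell/I))/S$ onto $[0,4]$. Here $(S,I)$ is the reference state at the start of the epoch. While $I=O(T^{-3/4})$, the growth rate of $\log I$ during the epoch is within $O(T^{-3/4})$ of the projection of $\log(\ell/I)$ onto $[-1,4S-1]$. At safe states, $\log I$ thus approaches $\log\ell$ at constant speed and then stays within $o(1)$ of it. In particular, this rule produces a hold.

After time $\nu$, hold at level $T^{-2}$ until the band is reached. Then run an amplifier starting with a lull, and set $\beta^{(s)}=0$ for the remaining epochs. The reference satisfies $I\le(1+o(1))T^{-3/4}$ at all times. It also satisfies $I=(1+o(1))T^{-3/4}$ throughout the last epoch of each wave.

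The schedule depends only on the reference trajectory. By (5), the stopping rules can be evaluated from approximations of $\log S$ and $\log I$. The schedule is therefore computable in polynomial time. Choose a rational capacity with
$$e^{\omega_0/8}\le\bar I\,T^{3/4}\le e^{\omega_0/4}.$$

*Correctness.* If some subset has sum $a^*$, its plan keeps $I\le\bar I$ at all times.

Now consider a plan with $\sigma\ne a^*$. The initial hold lasts at most $C\nu$ epochs, with $C$ independent of $Q$. Over it, $\int\beta S/\kappa=O(Q^{-1/2})$ and $\int\kappa\beta I=o(1)$. By (6) and (7), for $Q$ large the hold ends with $p=(1+o(1))\,p(\nu)$ and $|y|\le|p|$. So $z$ is aligned with the first lull. Moreover, if $\Phi\sqrt Q\ge2$,
$$\exp(-\Phi\sqrt T/2)\le2^{-\nu}/T\le|z|=O(T^{-1/2}).$$
Lemma 2 gives a wave throughout which $y\ge\omega_0/2$. During its last epoch, the plan's prevalence is at least
$$(1-o(1))\,e^{\omega_0/2}\,T^{-3/4}\ge e^{\omega_0/8}\bar I.$$
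With $c=e^{\omega_0/8}-1$, the peak is at least $(1+c)\bar I$ and the overflow is at least $c\bar I\ge1/T$.

Distinguishing the two cases therefore decides Subset Sum. Since $\sqrt T=O(\nu)$, both hardness claims follow. Taking zero prices and $\varepsilon=1/(3T)$ shows that the order of the exponent in part (a) cannot be improved under ETH. ∎
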